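# FST: Parameter Sharing at Near-Linear Compute for Deep Networks with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized parameter sharing (RPS) generates all the weights of a network from $m$ trainable numbers, yet a layer of width $n$ still costs about $n^2$ operations per input. We ask how much of this computation is needed to keep the quality of dense Gaussian RPS. Consider any architecture with $L$ weight matrices, $q$ matrix-vector products per example, layer inputs in the unit ball, and a loss in $[0,1]$. We present the Framed Sketch Transform (FST), which uses the same $m$ bounded parameters and costs $(m+qn)\,\mathrm{poly}(L\log n/\varepsilon)$ operations per product. Whenever this budget is at most $n^2$, the best loss of FST is, in expectation, at most $\varepsilon$ above the best loss that dense RPS attains with margin $\varepsilon$. Here margin $\varepsilon$ means that every product may suffer a worst-case error of norm $\varepsilon$. No convexity, smoothness or distributional assumption is needed. Conversely, for $q\le n$ and $m\le n^2$, some task that dense RPS solves with constant margin requires linear circuits of size $\Omega((m+qn)/\log n)$. The main tool is a transfer theorem, which turns a comparison at each fixed parameter vector into a comparison after optimization. The results are asymptotic and concern expressivity, not training algorithms.

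## 1 Introduction

Deep networks spend most of their arithmetic multiplying activations by weight matrices. RPS methods show that these matrices can be generated from a much smaller trainable memory [1, 2, 3]. The generated matrices are dense, however, so saving memory does not save computation.

Saedi et al. [4] addressed this with the Sketch Structured Transform (SS1), which ties weights within each neuron so that the input can be sketched before it is multiplied. They left two problems open. Their theory covers linear models rather than deep ones. Their speedup also flattens beyond about $8\times$ compression, and they ask for structures whose cost follows the parameter count.

Both problems belong to one question: *how many operations does a layer need for a deep network with $m$ shared parameters to be as good as it is under dense random sharing?* The usual analysis of RPS, through preservation of inner products, does not settle it. Training chooses among exponentially many parameter vectors after seeing the hash functions. The input of every hidden layer depends on that choice, and the loss is not convex.

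FST places a sparse hashed matrix between two fast redundant frames. The key idea in its analysis is to compare optimal values directly, without converting a dense solution into a fast one. When we interpolate between the two schemes, the optimum moves for two reasons. The first is the curvature of the loss at a fixed parameter vector, which a smoothing argument controls. The second is the freedom of the optimizer to adapt. This term has a favorable sign, so we only need the sketch not to *shrink* gradients. That matters, because the sketch can inflate a squared norm by a factor as large as its speedup.

Our findings, for bounded losses, bounded parameters and layer inputs in the unit ball, are as follows.

- **Compute can follow memory.** FST costs $(m+qn)\,\mathrm{poly}(L\log n/\varepsilon)$ per product. When this is at most $n^2$, it matches the expected optimal risk of dense Gaussian RPS up to $\varepsilon$ in risk and $\varepsilon$ in margin. It uses exactly the same parameter set, which may be quantized (Theorem 1).
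- **This cost is nearly optimal.** For $q\le n$ and $m\le n^2$, matching dense RPS on every task requires linear circuits of size $\Omega((m+qn)/\log n)$ (Theorem 2).
- **Information bounds inference cost.** A weight distribution within $I$ nats of Gaussian initialization can be matched, with similar slack and in the same range, at cost $(I+qn)\,\mathrm{poly}(L\log n/\varepsilon)$ (Corollary 3).
- **SS1 has no such guarantee.** At positive margin, one task limits it to constant compression, while dense RPS compresses by a factor of order $n$ (Proposition 5).

## 2 Related Work and Background

**Randomized Parameter Sharing:** HashedNet [1] and ROAST [2] read weights from a small memory through hash functions. Desai and Shrivastava [3] relate the quality of RPS to that of the underlying projection for linear models. Lin, Song and Yang [5] treat low-dimensional inputs and one-hidden-layer hashed networks. Saedi et al. [4, §3.3] propose stacking RPS on SS1 to set memory and computation separately, and FST follows that two-level design.

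**Random Subspaces:** Our benchmark, training in a dense Gaussian subspace, comes from Li et al. [6]. Larsen et al. [7] study how large the subspace must be. Fast transforms have been used to generate the weights [6, 8], which is a different cost from applying them. Zhang [9] gives sharp approximation rates for designed affine generators in exact arithmetic. Noise stability [10] and a small KL divergence [11] are known to give short descriptions of networks, but the decoded layers there are dense.

**Structured Layers:** Monarch matrices [12] are a leading family of fast layers. Closest to FST in form are sparse Fourier updates [13] and the DCT-plus-sparse layers of Price and Tanner [14], who matched dense random subspaces experimentally. To our knowledge, no such comparison has been proved for general deep networks.

**Sketching and Universality:** The adjoint of FST is a sketch with rank-one rows. Such sketches have embedding guarantees for fixed point sets and subspaces [15, 16]. The value of one-sided bounds is known from the small-ball method [17] and from subspace injections [18]. Universality of optimal values is known for dimension reduction with independent entries [19] and for risk minimization with independent samples [20]. Our interpolation descends from Gordon [21] and Chatterjee [22]. Our frames are those of Lyubarskii and Vershynin [23], and Lemma 3 follows the chaining argument of Rudelson and Vershynin [24].

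### 2.1 Background required for FST

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote positive absolute constants that may change between lines.

**Networks:** The weights are $n\times n$ matrices $\mathbf W=(W_1,\dots,W_L)$. An *example with $q$ calls* consists of layer indices $l_1,\dots,l_q$, maps $x_t:(\mathbb R^n)^{t-1}\to\{x\in\mathbb R^n:\|x\|\le1\}$, and a loss $\ell:(\mathbb R^n)^q\to[0,1]$. The network computes
$$y_t=W_{l_t}\,x_t(y_1,\dots,y_{t-1}),\qquad t=1,\dots,q,$$
and incurs the loss $\ell(y)$. The maps are arbitrary Borel functions. They contain the data point, the label, and all activations, normalizations, residual connections and attention operations. A *task* is a finite list of examples, of any length.

**Margin:** For $\gamma\ge0$ define
$$\ell_\gamma(\mathbf W)=\sup\big\{\ell(y):\ \|y_t-W_{l_t}x_t(y_1,\dots,y_{t-1})\|\le\gamma\ \text{ for all }t\big\}.$$
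The *risk at margin $\gamma$*, written $\mathcal R_\gamma$, is the average of $\ell_\gamma$ over the task. Thus $\mathcal R_0$ is the ordinary risk, and $\mathcal R_\gamma$ is the risk when every product may be computed with error $\gamma$. This is a variant of the all-layer margin of Wei and Ma [25].

**Dense RPS:** All layers share one memory $z\in[-1,1]^m$, and
$$W_l^{\mathsf D}(z)=\frac1{\sqrt{mn}}\sum_{j=1}^m z_jG_{l,j},\tag{1}$$
where the $G_{l,j}$ are independent matrices with independent $N(0,1)$ entries. For a fixed $z\in\{\pm1\}^m$, this is the usual initialization with variance $1/n$.

## 3 Framed Sketch Transform (FST)

Given $n\ge3$, positive integers $m,q,L$, and $\varepsilon\in(0,1]$, set
$$\delta=c_0\Big(\frac{\varepsilon}{L\log n}\Big)^{16},\qquad k=\Big\lceil\Big(1+\frac{qn}m\Big)\delta^{-8}\Big\rceil,\qquad s=km,\tag{2}$$
where $c_0$ is a small absolute constant. Let $n'$ be the least power of two with $n'\ge n/\delta^2$.

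### 3.1 Parameter sharing in FST

**The frame:** Let $A\in\{\pm1\}^{n'\times n}$ consist of $n$ distinct columns of the Walsh–Hadamard matrix, so that $A^\top A=n'I$. The columns are chosen once, by Lemma 1, so that $Ax$ is nearly flat for *every* $x$. The rows of $A$ are denoted $a_i^\top$.

**The hashed core:** For $e=1,\dots,s$, draw a uniform *position* $(u_e,v_e)\in[n']^2$ and a multiplier $g_e\sim N(0,1)$, all independently. Position $e$ reads parameter $h(e)=\lceil e/k\rceil$. With $E_{uv}$ denoting a matrix unit, define
$$Z^{\mathsf S}(z)=\frac1{\sqrt{sn}}\sum_{e=1}^s g_e\,z_{h(e)}E_{u_ev_e},\qquad W^{\mathsf S}(z)=\sqrt{1+\delta}\;A^\top Z^{\mathsf S}(z)A.\tag{3}$$
The layers use independent positions and multipliers, and share $z$. As is usual for RPS, we regard this fixed randomness as the output of ideal hash functions.

**Algorithm 1** FST$(z,x)$

1. Compute $x'=Ax$ by a fast Hadamard transform, and set $y'=0\in\mathbb R^{n'}$.
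2. For $e=1,\dots,s$, add $g_e\,z_{h(e)}\,x'[v_e]$ to $y'[u_e]$.
3. Return $\sqrt{(1+\delta)/(sn)}\;A^\top y'$.

### 3.2 Cost of FST

Algorithm 1 takes $O(s+n'\log n')=O(s)$ operations, and
$$s=(m+qn)\,\mathrm{poly}(L\log n/\varepsilon).$$
The backward pass has the same cost. The transpose has the same form, and the derivative of $\langle p,W^{\mathsf S}(z)x\rangle$ in $z_j$ is proportional to $\sum_{h(e)=j}g_e(Ap)_{u_e}(Ax)_{v_e}$.

## 4 Theoretical aspects of FST

**FST keeps the quality of dense RPS:** Our main result compares the two schemes after optimal training. All proofs are in the appendix.

**Theorem 1** *Suppose $s\le n^2$. For every task with $L$ layers and at most $q$ calls per example, every nonempty $\mathcal Z\subseteq[-1,1]^m$, and every $\gamma\in[0,1]$,*
$$\mathbb E\inf_{z\in\mathcal Z}\mathcal R_\gamma\big(\mathbf W^{\mathsf S}(z)\big)\ \le\ \mathbb E\inf_{z\in\mathcal Z}\mathcal R_{\gamma+\varepsilon}\big(\mathbf W^{\mathsf D}(z)\big)+\varepsilon.\tag{4}$$

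For fixed $L,\varepsilon$ and $m\ge qn$, the speedup is therefore the compression ratio $n^2/m$, up to a polylogarithmic factor. The parameter set is the same on both sides. If $\mathcal Z$ is the set of $b$-bit vectors, the speedup costs no additional bit of trainable memory.

For Lipschitz networks, the theorem also compares ordinary risks. Consider an $L$-layer perceptron whose activation map into the unit ball and whose loss are 1-Lipschitz. If all $\|W_l\|\le B$ with $B\ge1$, then $\mathcal R_\varepsilon\le\mathcal R_0+LB^{L-1}\varepsilon$. So the optimal ordinary risk of FST exceeds that of the best such dense model by at most $(1+LB^{L-1})\varepsilon$ in expectation.

**No linear layer is much faster:** A *linear circuit* has gates that each compute a real linear combination of two earlier values, with $n$ distinct gates as outputs. Its size is its number of gates. Sparse, low-rank, butterfly, Monarch and SS1 layers all fit this model.

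**Theorem 2** *Let $q\le n$ and $m\le n^2$. There is a one-layer task with at most $q$ calls per example such that:*

1. *with probability at least $1-C\exp(-cn)$, some $z\in[-1,1]^m$ has $\mathcal R_{1/5}(W^{\mathsf D}(z))=0$;*
2. *every matrix $W$ with a linear circuit of size at most $c(m+qn)/\log n$ has $\mathcal R_0(W)\ge1/4$.*

The matrix in part 2 may be chosen with full knowledge of the task. Hence, for fixed $L$ and fixed $\varepsilon\le1/5$, the least cost of the guarantee (4) is $m+qn$ up to polylogarithmic factors, in the range of Theorem 1.

**From information to FLOPs:** The benchmark need not be a linear parameterization. Let $P$ be the law of $L$ matrices with independent $N(0,1/n)$ entries.

**Corollary 3** *Take a task as in Theorem 1 and any distribution $Q$ on weights with $\mathrm{KL}(Q\|P)\le I$. Let $m=\lceil C(I+n)/\varepsilon^5\rceil$ and suppose $s\le n^2$. Then, for $\gamma\in[0,1]$,*
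$$\mathbb E\inf_{z\in[-1,1]^m}\mathcal R_\gamma\big(\mathbf W^{\mathsf S}(z)\big)\le\mathbb E_{\mathbf W\sim Q}\,\mathcal R_{\gamma+2\varepsilon}(\mathbf W)+3\varepsilon.$$

Thus, for networks with a margin, the divergence that bounds description length [11] also bounds the cost of inference.

**Comparing before and after optimization:** The following result drives Theorem 1. It makes no reference to networks.

**Theorem 4** *Suppose $s\le n^2$. With probability at least $1-2\delta$, the positions of one FST layer have the following property, where expectations are over the Gaussian variables only. Let $\mathcal Z\subset[-1,1]^m$ be finite and nonempty, and let $\eta>0$. For each $z\in\mathcal Z$, let $f_z:\mathbb R^{n\times n}\to\mathbb R$ be 1-Lipschitz in operator norm and satisfy*
$$\mathbb Ef_z\big(W+\eta W^{\mathsf S}(z)\big)\le\mathbb Ef_z\big(W+\eta W^{\mathsf D}(z)\big)+\eta^3\quad\text{for all }W.\tag{5}$$
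*Then*
$$\mathbb E\min_{z\in\mathcal Z}f_z\big(W^{\mathsf S}(z)\big)\le\mathbb E\min_{z\in\mathcal Z}f_z\big(W^{\mathsf D}(z)\big)+C\eta\sqrt{\log n}+\frac2\delta\sqrt{\frac{\log|\mathcal Z|}s}.$$

The hypothesis concerns only the mean at one fixed $z$, with no tail bound. The conclusion concerns a minimum over exponentially many $z$.

**Comparison with SS1:** With compression factor $\kappa$, SS1 uses each parameter, up to sign, in $\kappa$ weights of one neuron [4, §3.1].

**Proposition 5** *There is a one-layer task with three calls on which dense RPS with $m\ge144n$ attains $\mathcal R_1=0$ with probability at least $1-C\exp(-cn)$, while every SS1 matrix with $\kappa>121$ has $\mathcal R_\gamma=1$ for all $\gamma>0$.*

**Limitations:** Our results show that good parameters exist. They do not show that gradient descent finds them. The exponents in (2) are large and unoptimized, and we count operations rather than GPU time. The condition $s\le n^2$ excludes margins as small as $n^{-1/2}$. The count $q$ grows with context length, and Theorem 2 shows that this dependence is unavoidable for general architectures. Finally, our benchmark is Gaussian RPS, and we do not prove the same comparison against sign hashing.

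## 5 Conclusion

For networks with a margin, dense Gaussian parameter sharing can be replaced by a structured layer with the same trainable memory and nearly the same attainable risk. At fixed depth and accuracy, and below the dense cost, about $m+qn$ operations per product are sufficient and, in the worst case, necessary, up to polylogarithmic factors. Reducing this overhead to a constant, with a tile-friendly layout, remains open.

# A Conventions and Tools

In Appendices A–E we assume $s\le n^2$. By (2), this gives $m,k,n'\le n^2$, $q\le n$ and $n\ge\delta^{-8}$, so $n$ is large. The constants $C,c$ do not depend on $c_0$. We choose $c_0$ last, so that every factor $C\log^{16}n$ below is at most $1/\delta$.

We use symmetrization, contraction, bounded differences, Dudley's bound and Gaussian concentration in their standard forms [26], together with three further facts.

**Matrix concentration** [27, Theorems 4.1.1 and 6.1.1]. Let $X$ be a sum of independent centered $d\times d$ matrices, and put $v=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. If the summands are Gaussian multiples of fixed matrices, then $\mathbb E\|X\|\le\sqrt{2v\log 2d}$. If instead they have norm at most $B$, then $\mathbb E\|X\|\le\sqrt{2v\log2d}+\frac13B\log 2d$.

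**Gaussian interpolation.** For a centered Gaussian vector $X$, write $\mathcal L_X\varphi(w)=\mathbb E\,\nabla^2\varphi(w)[X,X]$. Let $X_0,X_1$ be independent centered Gaussian vectors, and let $\varphi$ have a bounded continuous Hessian. Integration by parts gives
$$\mathbb E\varphi(X_1)-\mathbb E\varphi(X_0)=\frac12\int_0^1\mathbb E\big[(\mathcal L_{X_1}-\mathcal L_{X_0})\varphi\big]\big(\sqrt\tau X_1+\sqrt{1-\tau}X_0\big)\,d\tau.\tag{6}$$

**Soft extrema.** For functions $\varphi_1,\dots,\varphi_N$ and $b\ne0$, let $\mathrm{lse}_b(\varphi_i)=b^{-1}\log\sum_i\exp(b\varphi_i)$. For $b>0$ it exceeds the maximum by at most $(\log N)/b$. For $b<0$ it is below the minimum by at most $(\log N)/|b|$. Let $\mathrm{Av}$ and $\mathrm{Var}$ refer to the probability weights proportional to $\exp(b\varphi_i)$. The gradient of $\mathrm{lse}_b$ is $\mathrm{Av}\,\nabla\varphi_i$, and its Hessian in direction $H$ is
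$$\mathrm{Av}\,\nabla^2\varphi_i[H,H]+b\,\mathrm{Var}\,\langle\nabla\varphi_i,H\rangle.\tag{7}$$

# B The Frame and the Positions

## B.1 Claim: the frame flattens every vector

**Lemma 1** *The columns of $A$ can be chosen so that the following hold for some $1\le\Theta\le C\log^4n$.*

*(a) If $\|x\|\le1$, then $Ax=x^\flat+x^\sharp$ with $\|x^\flat\|_\infty^2\le\Theta$, $\|x^\flat\|^2\le n'$ and $\|x^\sharp\|^2\le3n$.*

*(b) If $R=a_ua_v^\top$ with $u,v$ independent and uniform, then for every matrix $Y$,*
$$\mathbb E\min\big(\langle R,Y\rangle^2,\ \Theta^2\|Y\|_F^2\big)\ge(1-6\delta^2)\|Y\|_F^2.$$

*Proof.* Draw $2n$ Hadamard columns independently and uniformly, and let $d=\lfloor cn/\log^4n\rfloor$. By the restricted isometry theorem for bounded orthonormal systems ([24]; [28, Theorem 12.31]), with probability at least $3/4$ every submatrix formed by $d$ rows has squared norm at most $\frac32\cdot2n$. The expected number of repeated draws is at most $2n^2/n'\le n/4$. So, with probability at least $3/4$, at least $n$ columns are distinct. On both events, keep $n$ distinct columns. Then, for every matrix $Y$ with $n$ rows,
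$$\sum_{i\in J}\|a_i^\top Y\|^2\le3n\|Y\|_F^2\qquad\text{whenever }|J|\le d.$$

Put $\Theta=3n/d$, and call $i$ *heavy* for $Y$ if $\|a_i^\top Y\|^2>\Theta\|Y\|_F^2$. There are fewer than $d$ heavy indices. They therefore carry at most $3n\|Y\|_F^2$ of the total $\sum_i\|a_i^\top Y\|^2=n'\|Y\|_F^2$.

For (a), take $Y=x$ and let $x^\sharp$ consist of the heavy coordinates. For (b), discard the $u$ that are heavy for $Y$, and then the $v$ that are heavy for $Y^\top a_u$. The remaining pairs satisfy $\langle R,Y\rangle^2\le\Theta^2\|Y\|_F^2$. They carry a fraction at least $(1-3n/n')^2\ge1-6\delta^2$ of $\mathbb E\langle R,Y\rangle^2=\|Y\|_F^2$. ∎

## B.2 Claim: the sketch does not shrink gradients

Write $R_e=a_{u_e}a_{v_e}^\top$. Then $\|R_e\|=n$ and $\mathbb ER_eR_e^\top=\mathbb ER_e^\top R_e=nI$.

**Lemma 2** *With probability at least $1-\delta$, the following holds for all $Y_1,\dots,Y_m$ that span a space of dimension at most two and satisfy $\|Y_j\|_*\le1$:*
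$$\frac{1+\delta}k\sum_{e=1}^s\langle R_e,Y_{h(e)}\rangle^2\ \ge\ \sum_{j=1}^m\|Y_j\|_F^2-\frac n{\delta^2k}.$$

*Proof.* Fix a level $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/n$, a set $J\subseteq[m]$ of size $t\ge1$, and coefficients $\alpha_j,\alpha_j'\in[-1,1]$ for $j\in J$. The function $\psi(x)=\min(x^2,\Theta^2\rho^2)$ is $2\Theta\rho$-Lipschitz. Define
$$\psi_e(B,B')=\psi\big(\langle R_e,\alpha_{h(e)}B+\alpha'_{h(e)}B'\rangle\big),$$
$$\Delta=\sup_{\|B\|_*,\|B'\|_*\le1}\ \frac1k\sum_{e:\,h(e)\in J}\big(\mathbb E\psi_e(B,B')-\psi_e(B,B')\big).$$
Let $\xi_e$ be independent signs. Symmetrization, contraction and matrix concentration give
$$\mathbb E\Delta\le\frac{4\Theta\rho}k\Big(\mathbb E\Big\|\sum_{h(e)\in J}\xi_e\alpha_{h(e)}R_e\Big\|+\mathbb E\Big\|\sum_{h(e)\in J}\xi_e\alpha'_{h(e)}R_e\Big\|\Big)\le\frac{C\Theta\rho}k\big(\sqrt{tkn\log n}+n\log n\big).$$

Each of the $tk$ positions changes $\Delta$ by at most $\Theta^2\rho^2/k$. For each $t$, there are at most $n^{Ct}$ choices of $\rho$, $J$ and coefficients in the grid $n^{-4}\mathbb Z$. By bounded differences and a union bound, with probability at least $1-1/n\ge1-\delta$, all these choices satisfy
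$$\Delta\le C\Theta\rho\sqrt{\frac{tn\log n}k}+\frac{C\Theta n\log n}k+C\Theta^2\rho^2t\sqrt{\frac{\log n}k}.$$
Rounding the coefficients to the grid changes $\Delta$ by at most $8\Theta\rho t/n^3\le8\Theta\rho^2t/k$. So the bound extends to all coefficients. Applying AM–GM to the first term and $k\ge\delta^{-8}$ to the last, we obtain
$$\Delta\le\frac\delta{16}\rho^2t+\frac{C\Theta^2n\log n}{\delta k}.\tag{8}$$

Now take $Y_1,\dots,Y_m$ as in the statement, and let $J=\{j:\rho/2<\|Y_j\|_F\le\rho\}$. If $J$ is nonempty, choose $B,B'$ among these $Y_j$ to span the parallelogram of largest area. If they are all collinear, choose the longest one and $0$ instead. By Cramer's rule, each $Y_j$ with $j\in J$ equals $\alpha_jB+\alpha_j'B'$ with coefficients in $[-1,1]$. Lemma 1(b), (8) and $\rho^2\le4\|Y_j\|_F^2$ give
$$\frac1k\sum_{h(e)\in J}\langle R_e,Y_{h(e)}\rangle^2\ge\Big(1-\frac\delta2\Big)\sum_{j\in J}\|Y_j\|_F^2-\frac{C\Theta^2n\log n}{\delta k}.$$
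Sum over the $O(\log n)$ levels and multiply by $1+\delta$. The indices in no level have $\|Y_j\|_F\le1/n$, so their total squared norm is at most $m/n^2\le1/k$. The claim follows because $(1+\delta)(1-\delta/2)\ge1$ and $C\Theta^2\log^2n\le1/\delta$. ∎

Call the positions *regular* if the conclusion of Lemma 2 holds and every index occurs at most $2s/n'$ times among the $u_e$, and likewise among the $v_e$. By Chernoff's bound, the count condition fails with probability at most $2n'\exp(-s/(3n'))\le\delta$. So the positions are regular with probability at least $1-2\delta$.

Let $Z^{\mathsf D}(z)$ be an $n'\times n'$ matrix with independent centered Gaussian entries of variance $\|z\|^2/(mnn'^2)$. For fixed $z$, the matrix $A^\top Z^{\mathsf D}(z)A$ has the law of $W^{\mathsf D}(z)$.

Given regular positions, both $Z=Z^{\mathsf S}(z)$ and $Z=Z^{\mathsf D}(z)$ have independent Gaussian entries. Their variances sum to at most $2/(nn')$ in each row and each column. The matrix variance of $A^\top ZA=\sum_{i,j}Z_{ij}a_ia_j^\top$ is then at most $2$. Hence
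$$\mathbb E\|Z\|\le C\sqrt{\frac{\log n}{nn'}},\qquad\mathbb E\|A^\top ZA\|\le C\sqrt{\log n}.\tag{9}$$

## B.3 Claim: variances agree on flat matrices

Let $\mathcal K$ be the convex hull of $\{\sigma\sigma'^\top:\sigma,\sigma'\in\{\pm1\}^{n'}\}$. Define
$$V_{\mathsf S}(Y)=\frac1s\sum_ez_{h(e)}^2Y_{u_ev_e}^2,\qquad V_{\mathsf D}(Y)=\mathbb EV_{\mathsf S}(Y)=\frac{\|z\|^2\|Y\|_F^2}{mn'^2}.$$
Given the positions, these are $n$ times the variances of $\langle Z^{\mathsf S}(z),Y\rangle$ and $\langle Z^{\mathsf D}(z),Y\rangle$. Call $z$ *balanced* if
$$|V_{\mathsf S}(Y)-V_{\mathsf D}(Y)|\le\delta V_{\mathsf D}(Y)+\delta^2/q\qquad\text{for all }Y\in\mathcal K.\tag{10}$$

**Lemma 3** *Each fixed $z\in[-1,1]^m$ is balanced with probability at least $1-\delta$.*

*Proof.* Let $0<r\le1$. Sampling vertices and applying Hoeffding's inequality shows that each $Y\in\mathcal K$ is entrywise within $r$ of an average of $\lceil C\log n/r^2\rceil$ vertices. So the logarithm of the entrywise covering number of $\mathcal K$ at scale $r$ is at most $Cn'\log n/r^2$.

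Let $\Delta_\rho$ be the supremum of $|V_{\mathsf S}-V_{\mathsf D}|$ over $\{Y\in\mathcal K:V_{\mathsf D}(Y)\le\rho^2\}$. On this set, the symmetrized process $s^{-1}\sum_e\xi_ez_{h(e)}^2Y_{u_ev_e}^2$ has subgaussian increments for the metric $2\sqrt{(\rho^2+\Delta_\rho)/s}\,\|Y-Y'\|_\infty$. It is also 2-Lipschitz in the entrywise norm $\|\cdot\|_\infty$. Dudley's bound, truncated at scale $1/s$, and Jensen's inequality give
$$\mathbb E\Delta_\rho\le\frac Cs+\rho_0\sqrt{\rho^2+\mathbb E\Delta_\rho},\qquad\rho_0^2=\frac{Cn'\log^3n}s.$$
Thus $\mathbb E\Delta_\rho\le C\rho\rho_0$ for $\rho\ge\rho_0$.

Apply Markov's inequality at the $O(\log n)$ values $\rho=2^i\rho_0$, up to the first one exceeding $1$. With probability at least $1-\delta$, we get on all of $\mathcal K$
$$|V_{\mathsf S}-V_{\mathsf D}|\le\frac{C\log n}\delta\,\rho_0\big(\sqrt{V_{\mathsf D}}+\rho_0\big)\le\delta V_{\mathsf D}+\frac{Cn'\log^5n}{\delta^3s}.$$
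Since $n'/s\le2\delta^6/q$, the last term is at most $\delta^2/q$. ∎

# C Comparison at a Fixed Parameter Vector

Fix an $n^{-5}$-net $\mathcal N$ of the unit ball of $\mathbb R^n$, with $0\in\mathcal N$ and $\log|\mathcal N|\le Cn\log n$. A *game* is a function
$$f(W)=\max_{\omega\in\Omega}\ \min_{\pi\in\Pi}\ \big[\alpha_{\omega\pi}+\langle p_{\omega\pi},Wx_{\omega\pi}\rangle\big],$$
where $\alpha_{\omega\pi}\in\mathbb R$, $p_{\omega\pi},x_{\omega\pi}\in\mathcal N$, $|\Omega|\le|\mathcal N|^{3q}$ and $|\Pi|\le|\mathcal N|^2$. Every game is 1-Lipschitz in operator norm.

**Lemma 4** *If the positions are regular and $z$ is balanced, then every game satisfies (5) with $\eta=\delta^{1/6}$.*

*Proof.* If $f$ is a game, so is $\eta^{-1}f(W+\eta\,\cdot)$. It therefore suffices to prove $\mathbb Ef(W^{\mathsf S}(z))\le\mathbb Ef(W^{\mathsf D}(z))+\delta^{1/3}$ for every game. By (9), moving the factor $\sqrt{1+\delta}$ from the left side to the right side costs at most $C\delta\sqrt{\log n}$. So we compare $\mathbb Ef(A^\top ZA)$ for $Z=Z^{\mathsf S}(z)$ and $Z=\sqrt{1+\delta}\,Z^{\mathsf D}(z)$.

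*Removing heavy coordinates.* By Lemma 1(a),
$$\langle Ap,ZAx\rangle-\langle p^\flat,Zx^\flat\rangle=\langle p^\sharp,Zx^\flat\rangle+\langle p^\flat,Zx^\sharp\rangle+\langle p^\sharp,Zx^\sharp\rangle.$$
The bounds on row and column variances show that the first two terms on the right are Gaussian with variance at most $C\Theta/n'$. Their expected maximum absolute value over $\mathcal N^2$ is at most $C\sqrt{\Theta n\log n/n'}$. The third term is at most $3n\|Z\|$ in absolute value.

Put $Y_{\omega\pi}=p_{\omega\pi}^\flat(x_{\omega\pi}^\flat)^\top$. By (9) and $n/n'\le\delta^2$, replacing every bilinear term by $\langle Y_{\omega\pi},Z\rangle$ changes each expectation by at most $C\delta\sqrt{\Theta\log n}$. Note that $Y_{\omega\pi}\in\Theta\mathcal K$ and $V_{\mathsf D}(Y_{\omega\pi})\le1$.

*Interpolating.* Put $b=qn/\sqrt\delta$ and $b'=n/\sqrt\delta$. Replace the maximum by $\mathrm{lse}_b$ and the minimum by $\mathrm{lse}_{-b'}$. This changes the value by at most $C\sqrt\delta\log n$ and gives a smooth function $\Gamma(Z)$.

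Let $\bar Y_\omega$ be the average of $Y_{\omega\pi}$ under the inner weights, and let $\bar Y$ be the average of $\bar Y_\omega$ under the outer weights. By (7),
$$\nabla^2\Gamma[H,H]=b\,\mathrm{Av}\langle\bar Y_\omega-\bar Y,H\rangle^2-b'\,\mathrm{Av}\langle Y_{\omega\pi}-\bar Y_\omega,H\rangle^2.$$
Both differences lie in $2\Theta\mathcal K$. On that set, (10) gives
$$V_{\mathsf S}-(1+\delta)V_{\mathsf D}\le\frac{4\Theta^2\delta^2}q,\qquad(1+\delta)V_{\mathsf D}-V_{\mathsf S}\le2\delta V_{\mathsf D}+\frac{4\Theta^2\delta^2}q.$$
Also $\mathrm{Av}\,V_{\mathsf D}(Y_{\omega\pi}-\bar Y_\omega)\le\mathrm{Av}\,V_{\mathsf D}(Y_{\omega\pi})\le1$. Hence (6) yields
$$\mathbb E\Gamma(Z^{\mathsf S})-\mathbb E\Gamma\big(\sqrt{1+\delta}\,Z^{\mathsf D}\big)\le\frac1{2n}\Big[(b+b')\frac{4\Theta^2\delta^2}q+2\delta b'\Big]\le2\sqrt\delta.$$
The errors total at most $C\sqrt\delta\log n\le\delta^{1/3}$. ∎

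# D Proof of Theorem 4

Fix regular positions.

**Smoothing along the interpolation path.** Let $G$ have independent $N(0,1/n)$ entries, and put $f_z^\circ(W)=\mathbb Ef_z(W+\eta G)$. This function has a bounded continuous Hessian and still satisfies (5). Using independent copies of the two schemes, define
$$\tilde f_z(W)=\int_0^1\mathbb Ef_z^\circ\big(W+\eta\sqrt\tau\,W^{\mathsf S}(z)+\eta\sqrt{1-\tau}\,W^{\mathsf D}(z)\big)\,d\tau.$$
By (9), $|\tilde f_z-f_z|\le C\eta\sqrt{\log n}$. The function $\tilde f_z$ is 1-Lipschitz in operator norm, so $\|\nabla\tilde f_z\|_*\le1$. The purpose of this smoothing is that (6) and (5) give, at *every* matrix $W$,
$$\big(\mathcal L_{W^{\mathsf S}(z)}-\mathcal L_{W^{\mathsf D}(z)}\big)\tilde f_z(W)=\frac2{\eta^2}\Big[\mathbb Ef_z^\circ\big(W+\eta W^{\mathsf S}(z)\big)-\mathbb Ef_z^\circ\big(W+\eta W^{\mathsf D}(z)\big)\Big]\le2\eta.\tag{11}$$

**Interpolating the optimum.** For a tuple of matrices $M=(M_1,\dots,M_m)$, write $M(z)=\sum_jz_jM_j$. The two schemes correspond to the Gaussian tuples
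$$M_j^{\mathsf D}=\frac{G_j}{\sqrt{mn}},\qquad M_j^{\mathsf S}=\sqrt{\frac{1+\delta}{kmn}}\sum_{e:\,h(e)=j}g_eR_e.\tag{12}$$
For $\beta>0$, let $\Psi(M)=\mathrm{lse}_{-\beta}\big(\tilde f_z(M(z))\big)$, with $z$ ranging over $\mathcal Z$. Draw $z,z'$ independently from its weights, and set
$$Y_j=z_j\nabla\tilde f_z(M(z))-z_j'\nabla\tilde f_{z'}(M(z')).$$
A variance is half the mean squared difference of two independent copies. So (7) becomes
$$\nabla^2\Psi(M)[H,H]=\mathrm{Av}\,\nabla^2\tilde f_z(M(z))[H(z),H(z)]-\frac\beta2\,\mathrm{Av}\Big(\sum_j\langle Y_j,H_j\rangle\Big)^2.\tag{13}$$

Fix $M,z,z'$. The $Y_j$ lie in the span of two gradients and have nuclear norm at most $2$. By Lemma 2,
$$\mathbb E\Big(\sum_j\langle Y_j,M_j^{\mathsf S}\rangle\Big)^2=\frac{1+\delta}{kmn}\sum_e\langle R_e,Y_{h(e)}\rangle^2\ge\frac1{mn}\sum_j\|Y_j\|_F^2-\frac4{\delta^2s}=\mathbb E\Big(\sum_j\langle Y_j,M_j^{\mathsf D}\rangle\Big)^2-\frac4{\delta^2s}.$$
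Combining this with (11) and (13), we have at every $M$
$$(\mathcal L_{M^{\mathsf S}}-\mathcal L_{M^{\mathsf D}})\Psi(M)\le2\eta+\frac{2\beta}{\delta^2s}.$$
By (6) and the bound on the soft minimum,
$$\mathbb E\min_z\tilde f_z(W^{\mathsf S}(z))\le\mathbb E\min_z\tilde f_z(W^{\mathsf D}(z))+\eta+\frac\beta{\delta^2s}+\frac{\log|\mathcal Z|}\beta.$$
Take the infimum over $\beta$ and replace $\tilde f_z$ by $f_z$. ∎

# E Proof of Theorem 1

We bound both sides of (4) through a continuous surrogate. If an infimum in (4) is not measurable, the proof gives the inequality with outer expectation on the left and inner expectation on the right. By adding unused calls, assume that every example has exactly $q$ calls.

**Step 1: margin losses are approximated by games.** Put $\lambda=1/\varepsilon$. For one example, define
$$f^*(\mathbf W)=\sup_{y:\ \max_t\|y_t\|\le2n^3}\Big[\ell(y)-\lambda\big(\max_t\|W_{l_t}x_t(y_{<t})-y_t\|-\gamma\big)_+\Big].$$
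Suppose all $\|W_l\|\le n^3$. Every $y$ allowed in the definition of $\ell_\gamma$ is then allowed here, with zero penalty. Every $y$ not allowed in the definition of $\ell_{\gamma+\varepsilon}$ has penalty at least $1$. Therefore
$$\ell_\gamma\le f^*\le\ell_{\gamma+\varepsilon}.$$

Round each $x_t(y_{<t})$ to $\hat x_t\in\mathcal N$ and each $y_t$ to $\hat y_t\in2n^3\mathcal N$. Let $\omega=(\hat x_t,\hat y_t)_{t\le q}$ range over the resulting tuples, and let $\ell(\omega)$ be the supremum of $\ell(y)$ over the $y$ that round to $\omega$. Set
$$f(\mathbf W)=\max\Big\{0,\ \max_\omega\ \min_{t\le q,\ p\in\mathcal N}\big[\ell(\omega)+\lambda\langle p,W_{l_t}\hat x_t-\hat y_t\rangle+\lambda\gamma\|p\|\big]\Big\}.$$
We have $\min_{\|p\|\le1}(\langle p,r\rangle+\gamma\|p\|)=-(\|r\|-\gamma)_+$. When all $\|W_l\|\le n^3$, rounding changes each residual by at most $3/n^2$, and restricting $p$ to $\mathcal N$ changes this minimum by at most $4/n^2$. So $|f-f^*|\le7\lambda/n^2$ for such weights.

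Taking $p=0$ shows that $0\le f\le1$ everywhere. With all layers but one fixed, $f/\lambda$ is a game, since calls to the other layers contribute constants. Let $\Phi$ be the average of $f$ over the task. It is $\lambda$-Lipschitz for the norm $\max_l\|W_l\|$.

**Step 2: discretizing the parameters.** In either scheme, (12) gives $\mathbb E\sum_j\|M_j\|\le2n^{3/2}$. So, except with probability $2L/n^{3/2}$, every layer of that scheme satisfies $\|W_l(z)\|\le n^3\|z\|_\infty$ for all $z$.

Let $\mathcal Z_0\subseteq\mathcal Z$ be an $n^{-4}$-net in $\|\cdot\|_\infty$, with $\log|\mathcal Z_0|\le Cm\log n$. Since $\lambda,L\le1/\delta$ and $n\ge\delta^{-8}$, Step 1 gives
$$\begin{aligned}\mathbb E\inf_{\mathcal Z}\mathcal R_\gamma(\mathbf W^{\mathsf S}(z))&\le\mathbb E\min_{\mathcal Z_0}\Phi(\mathbf W^{\mathsf S}(z))+\delta,\\ \mathbb E\min_{\mathcal Z_0}\Phi(\mathbf W^{\mathsf D}(z))&\le\mathbb E\inf_{\mathcal Z}\mathcal R_{\gamma+\varepsilon}(\mathbf W^{\mathsf D}(z))+\delta.\end{aligned}\tag{14}$$

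**Step 3: replacing one layer at a time.** Take the two schemes to be independent, and condition on the positions of all layers. If all are regular, let $\mathcal Z_1$ consist of the $z\in\mathcal Z_0$ that are balanced for every layer. Otherwise let $\mathcal Z_1$ be empty. Define a minimum over the empty set to be $1$.

Suppose $\mathcal Z_1$ is nonempty. To replace layer $l$, condition also on the Gaussian variables of the other layers, and put
$$f_z(W)=\lambda^{-1}\Phi\big(W_1^{\mathsf S}(z),\dots,W_{l-1}^{\mathsf S}(z),\,W,\,W_{l+1}^{\mathsf D}(z),\dots,W_L^{\mathsf D}(z)\big).$$
Each $f_z$ is an average of games. By Lemma 4, it satisfies (5) with $\eta=\delta^{1/6}$ for $z\in\mathcal Z_1$. Theorem 4 was proved for all regular positions, so it applies. Summing over $l$ and using $\log|\mathcal Z_1|/s\le C\delta^8\log n$ gives
$$\mathbb E\min_{\mathcal Z_1}\Phi(\mathbf W^{\mathsf S}(z))\le\mathbb E\min_{\mathcal Z_1}\Phi(\mathbf W^{\mathsf D}(z))+CL\lambda\delta^{1/6}\sqrt{\log n}.\tag{15}$$
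This is trivial when $\mathcal Z_1$ is empty, so it also holds after averaging over the positions.

The left side of (15) is at least $\mathbb E\min_{\mathcal Z_0}\Phi(\mathbf W^{\mathsf S}(z))$. For the right side, take a minimizer of $\Phi(\mathbf W^{\mathsf D}(z))$ over $\mathcal Z_0$, breaking ties in a fixed order. It is independent of the positions. By Appendix B, it lies in $\mathcal Z_1$ with probability at least $1-3L\delta$. Hence
$$\mathbb E\min_{\mathcal Z_1}\Phi(\mathbf W^{\mathsf D}(z))\le\mathbb E\min_{\mathcal Z_0}\Phi(\mathbf W^{\mathsf D}(z))+3L\delta.$$
Together with (14) and (15), this proves (4) with error $2\delta+3L\delta+CL\varepsilon^{-1}\delta^{1/6}\sqrt{\log n}$. By (2), this error is at most $\varepsilon$. ∎

# F Lower Bounds and the Information Corollary

## F.1 Claim: dense RPS can plant a matrix of small norm

**Lemma 5** *Let $n\le m'\le m$, and let $\mathbf U=(U_1,\dots,U_L)$ have total Frobenius norm at most $m'/(2\sqrt{mn})$. With probability at least $1-CL\exp(-cn)$, some $z\in[-1,1]^m$ supported on $m'$ prescribed coordinates satisfies $\|W_l^{\mathsf D}(z)-U_l\|\le4\sqrt{m'/m}$ for all $l$.*

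*Proof.* Assume $\mathbf U\ne0$. Let $\hat{\mathbf U}=\mathbf U/\|\mathbf U\|_F$, $\mathbf G_j=(G_{l,j})_l$ and $\zeta_j=\langle\mathbf G_j,\hat{\mathbf U}\rangle$. Summing over the prescribed coordinates,
$$\sum_j\mathrm{sign}(\zeta_j)\mathbf G_j=\Big(\sum_j|\zeta_j|\Big)\hat{\mathbf U}+\sqrt{m'}\,\mathbf G^\perp,$$
where $\mathbf G^\perp$ has the law of $\mathbf G-\langle\mathbf G,\hat{\mathbf U}\rangle\hat{\mathbf U}$ for a standard Gaussian tuple $\mathbf G$. With the stated probability, $\sum_j|\zeta_j|\ge m'/2$ and every layer of $\mathbf G^\perp$ has norm at most $3\sqrt n+\sqrt n$. Take $z_j=\mathrm{sign}(\zeta_j)\,\|\mathbf U\|_F\sqrt{mn}/\sum_i|\zeta_i|$, which lies in $[-1,1]$. ∎

## F.2 Proof of Theorem 2

Let $T=c(m+qn)/\log n$, and call a matrix *fast* if it has a linear circuit of size at most $T$.

We use Warren's bound in the form of [29]: $N\ge v$ polynomials of degree at most $d$ in $v$ real variables take at most $(8\mathrm e\,dN/v)^v$ sign patterns in $\{-,0,+\}^N$. A circuit of size $t$, where $n\le t\le n^2/2$, has one of at most $(2t)^{3t}$ wirings. For each wiring, the $n^2$ matrix entries are polynomials of degree at most $t$ in $2t$ coefficients. So fast matrices have at most $n^{CT}$ sign patterns. Below, the constant in $T$ is taken sufficiently small.

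**Case 1: $m\le10^4qn$.** Use one example whose calls apply $W$ to the first $q$ basis vectors. Let the loss be $1$ if $(y_1,\dots,y_q)$ are the first $q$ columns of some fast matrix, and $0$ otherwise. Every fast matrix has $\mathcal R_0=1$.

For $z=(1,\dots,1)$, the entries of $W^{\mathsf D}(z)$ are independent $N(0,1/n)$. Fix a sign pattern. With probability at least $0.3$, an entry has a different sign from the pattern and magnitude at least $1/(2\sqrt n)$. By Hoeffding's inequality, at least $qn/4$ entries of the first $q$ columns do so, except with probability $\exp(-qn/200)$.

By a union bound, this holds for all fast patterns, except with probability $\exp(-qn/400)$. The first $q$ columns are then at squared Frobenius distance at least $q/16$ from those of any fast matrix. Errors of norm $1/5$ per call move them by squared distance at most $q/25$. Hence $\mathcal R_{1/5}=0$.

**Case 2: $m>10^4qn$.** Let $r=\lfloor m/(2304n)\rfloor$, so that $r\le n$ and $rn\ge m/4608$. Given labels $\sigma_1,\dots,\sigma_r\in\{\pm1\}^n$, example $i$ applies $W$ to the $i$th basis vector. Its loss is $1$ if $\|y-24\sigma_i/\sqrt n\|>6$, and $0$ otherwise.

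Let $U$ have columns $24\sigma_i/\sqrt n$, padded with zeros. Then $\|U\|_F\le\frac12\sqrt{m/n}$. For any fixed labels, Lemma 5 with $m'=m$ gives $\|W^{\mathsf D}(z)-U\|\le4$ with the required probability. This implies $\mathcal R_{1/5}=0$.

A column with zero loss has at most $n/16$ wrong signs. So $\mathcal R_0(W)<1/4$ forces the signs of $W$ to disagree with the labels in less than a third of the $rn$ places. For uniformly random labels and a fixed pattern, this has probability at most $\exp(-rn/18)$. Since $n^{CT}\exp(-rn/18)<1$, some labels defeat every fast matrix. ∎

## F.3 Proof of Corollary 3

Let $\tau=\mathbb E_Q\mathcal R_{\gamma+2\varepsilon}$ and $\mathcal E=\{\mathcal R_{\gamma+2\varepsilon}\le\tau+\varepsilon\}$. Markov's inequality gives $Q(\mathcal E)\ge\varepsilon/2$. Data processing gives $Q(\mathcal E)\log(1/P(\mathcal E))\le I+\log2$. Hence $\log(1/P(\mathcal E))\le2(I+1)/\varepsilon$.

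Put $m'=\lfloor\varepsilon^2m/64\rfloor\ge n$, and set the first $m-m'$ parameters to $1$. They contribute $\sqrt{1-m'/m}\,\mathbf G$, where $\mathbf G\sim P$. By Gaussian concentration, except with probability $CL\exp(-cn)$, all $\|G_l\|\le3$ and there is a tuple $\mathbf U$ with
$$\mathbf G+\mathbf U\in\mathcal E,\qquad\|\mathbf U\|_F\le C\sqrt{\frac{I+n}{\varepsilon n}}\le\frac{m'}{2\sqrt{mn}}.$$
The last inequality holds when the constant in $m$ is large.

Condition on $\mathbf G$, and plant $\mathbf U$ with the remaining $m'$ parameters by Lemma 5. The resulting $z$ satisfies
$$\|W_l^{\mathsf D}(z)-(G_l+U_l)\|\le3m'/m+4\sqrt{m'/m}\le\varepsilon\quad\text{for all }l.$$
Layer inputs have norm at most $1$, so
$$\mathcal R_{\gamma+\varepsilon}(\mathbf W^{\mathsf D}(z))\le\mathcal R_{\gamma+2\varepsilon}(\mathbf G+\mathbf U)\le\tau+\varepsilon.$$
The total failure probability is $CL\exp(-cn)$, which is at most $\varepsilon$ because $n\ge\delta^{-8}$. Theorem 1 completes the proof. ∎

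## F.4 Proof of Proposition 5

Use one example. Let $x_1=0$, let $x_2=y_1/\|y_1\|$ (or $0$ if $y_1=0$), and let $x_3$ be the first basis vector. The loss is $0$ if $\|y_2\|\le11$ and $(y_3)_1\ge1$, and $1$ otherwise.

Lemma 5 with $U=6E_{11}$ and $m'=m\ge144n$ gives, with the required probability, a dense RPS matrix with $\|W\|\le10$ and $W_{11}\ge2$. This matrix has $\mathcal R_1=0$.

Conversely, suppose $\mathcal R_\gamma(W)=0$ for some $\gamma>0$. The error in the first call can make $x_2$ any unit vector, so $\|W\|\le11$. The third call forces $W_{11}\ge1$. In SS1, the first neuron has $\kappa$ weights of magnitude $|W_{11}|$. Hence $\kappa\le\|W\|^2\le121$. ∎
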